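\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.3cm]{geometry}
\usepackage{parskip}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\rd}{{\rm d}}
\newcommand{\bi}{\mathbf i}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\title{The limits of uniqueness for Lur'e systems with feedthrough}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\textbf{Abstract.} For Lur'e systems with feedthrough $D$ and nonlinearity $f$, Guiver and Logemann derived uniqueness of solutions, for every linear part, from a lower Lipschitz bound on $F=I-Df$. We determine how far this bound can be weakened when $f$ is time-independent and locally Lipschitz, $F$ is radially unbounded, and inputs are measurable and locally bounded. Let $\omega$ be the modulus of continuity of $F^{-1}$ on a compact set. If $\int_0^1\rd r/\sqrt{r\omega(r)}$ converges, then, whatever the structure of $f$, uniqueness fails for some linear part of order two. Conversely, for every concave $\omega$ for which this integral diverges, we construct a Lipschitz nonlinearity in the plane such that $F^{-1}$ has modulus comparable to $\omega$ and uniqueness holds for every linear part. On the logarithmic scale, the limit is therefore $r\log^2(1/r)$, beyond Osgood's $r\log(1/r)$. For single-loop systems with non-zero feedthrough whose input enters the output equation, we give a necessary and sufficient condition for uniqueness for each individual linear part.

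\textbf{Keywords.} Feedthrough, Lur'e systems, modulus of continuity, Osgood condition, parametric resonance, uniqueness of solutions

\textbf{MSC (2020).} 34A09, 34A12, 34A60, 93B52, 93C10.

\section{Introduction}

A Lur'e system is a linear control system with a static nonlinearity in its feedback path. When the linear system has feedthrough, the loop contains an algebraic equation, and a smooth nonlinearity no longer guarantees that the initial state and the input determine the motion. We study this issue for the system
\begin{subequations}\label{lure}
\begin{align}
\dot x&=Ax+Bf(y)+B_{\rm e}v,\qquad x(0)=x^0,\\
y&=Cx+Df(y)+D_{\rm e}v,
\end{align}
\end{subequations}
with state $x$, output $y$ and measurable, locally bounded input $v$. Throughout, $f:\R^p\to\R^m$ is locally Lipschitz and independent of time, and $F:=I-Df$ is radially unbounded. We call $(A,B,B_{\rm e},C,D_{\rm e})$ the \emph{linear part}.

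Guiver and Logemann \cite{GL} have developed a general well-posedness theory for \eqref{lure}, which covers earlier criteria such as that of \cite{ZT}. In our setting, their uniqueness result \cite[Theorem 4.4]{GL} assumes that, for every $R>0$, there is an $\varepsilon>0$ with
\begin{equation}\label{lowlip}
\|F(\xi)-F(\zeta)\|\geq\varepsilon\|\xi-\zeta\|\quad\mbox{whenever }\|\xi\|,\|\zeta\|\leq R.
\end{equation}
Its conclusion holds for every linear part, a property of the pair $(D,f)$ which we call \emph{absolute uniqueness}. Condition \eqref{lowlip} says that $F^{-1}$ is locally Lipschitz. We ask three questions.
\begin{itemize}
\item[(a)] How rough can $F^{-1}$ be if absolute uniqueness is to hold?
\item[(b)] For which classes of nonlinearities is \eqref{lowlip} necessary for absolute uniqueness?
\item[(c)] Exactly when does a given single-loop system have unique solutions?
\end{itemize}

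The answers involve the integrals
\begin{equation}\label{Inu}
I_\nu(\omega):=\int_0^1\Big(\frac{r}{\omega(r)}\Big)^{1/\nu}\frac{\rd r}{r},\qquad\nu\in\N,
\end{equation}
where $\omega$ is the local modulus of continuity of $F^{-1}$. Osgood's condition $I_1(\omega)=\infty$ is sufficient for absolute uniqueness, and one might expect it to be necessary as well. It is necessary if $p=1$, but not if $p=2$. The best necessary condition on a concave modulus is $I_2(\omega)=\infty$. For moduli comparable to $r\log^\beta(1/r)$ near $0$, the outcome is as follows.
\begin{center}
\begin{tabular}{c|l}
$0\leq\beta\leq1$ & absolute uniqueness always holds\\
$1<\beta\leq2$ & it holds for some pairs $(D,f)$ and fails for others\\
$\beta>2$ & it never holds
\end{tabular}
\end{center}
The first row is classical. The other two come from our main results, Theorems \ref{nec} and \ref{ex}. It follows that \eqref{lowlip} cannot be weakened at all if $f$ is semi-algebraic or has a locally H\"older derivative. Theorem \ref{siso} answers (c) when $D$ and $D_{\rm e}$ are non-zero.

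Osgood's criterion \cite{Os} has many descendants, see \cite{AL}. The integrals \eqref{Inu} appear in the work of Gripenberg \cite{Gr} on non-trivial solutions of Volterra equations with a positive kernel and a monotone nonlinearity, see also \cite{MO}. Exact criteria are known for scalar autonomous equations \cite{Fj}. For unforced relay feedback, the role of the relative degree is studied in \cite{PHN}. The recent sharpness results \cite{CK,LLT} for transport equations start from a non-Osgood modulus and design \emph{some} vector field with non-uniqueness. In Theorem \ref{nec}, by contrast, the nonlinearity is given and arbitrary. Its large increments may have different locations, directions and signs at different scales, and a single time-invariant linear part has to exploit all of them. We know of no earlier necessary condition of this kind.

Two mechanisms explain the exponent $2$. A first-order loop amplifies a large slope $L$ at rate $L$, but only if the slope has the right sign, and the nonlinearity may reverse this sign from one range of scales to the next. A second-order loop amplifies at rate $\sqrt L$ for either sign, by positive feedback or by parametric resonance. The use of resonance to destroy well-posedness is familiar from hyperbolic equations \cite{CDS}. Our non-uniqueness results use measurable inputs acting on the output equation. We make no claim about necessity for smooth inputs or for unforced systems.

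Section \ref{s2} contains three analytic lemmas, and Section \ref{s3} reduces uniqueness to a problem without inputs. Questions (a) and (b) are treated in Section \ref{s4}, and (c) in Section \ref{s5}. A lemma on time-varying linear feedback is proved in the Appendix.

\section{Preliminaries}\label{s2}

Norms are Euclidean, $r_k:=2^{-k}$, and $K$ denotes a positive constant which may change from line to line. A \emph{gauge} is a non-decreasing function $\omega:\R_+\to\R_+$ which is positive on $(0,\infty)$. If $I_\nu(\omega)=\infty$, then $\omega(r)\to0$ as $r\downarrow0$. A \emph{concave modulus} is a continuous concave gauge with $\omega(0)=0$ and $\omega(r)=1$ for $r\geq1$. Such a function is subadditive and satisfies $\omega(r)\geq r$ on $[0,1]$.

We use Filippov's selection theorem in the following form \cite[Theorem 2.3.13]{Vi}. Let $\Gamma\subset\R^k$ be compact, let $\Phi(t,w)$ be measurable in $t$ and continuous in $w\in\Gamma$, and let $u$ be measurable with $u(t)\in\Phi(t,\Gamma)$ a.e. Then $u(t)=\Phi(t,w(t))$ a.e.\ for some measurable $\Gamma$-valued $w$.

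The first lemma is the Osgood--Gripenberg criterion. We prove it in the form needed here.

\begin{lemma}\label{osg}
Let $\omega$ be a gauge with $I_\nu(\omega)=\infty$ and let $b>0$. If $z:[0,\tau]\to\R_+$ is continuous and
\[
z(t)\leq U(t):=b\int_0^t(t-s)^{\nu-1}\omega(z(s))\,\rd s\quad\forall\,t\in[0,\tau],
\]
then $z=0$.
\end{lemma}

\begin{proof}
The function $U$ is absolutely continuous and non-decreasing. If $\nu=1$, then $\dot U\leq b\,\omega(U)$. If $\nu\geq2$, splitting the integral for $\dot U$ at $t-s=l$ gives $\dot U\leq b\,l^{\nu-1}\omega(U)+(\nu-1)U/l$ for every $l>0$, and we take $l=(U/\omega(U))^{1/\nu}$. In both cases,
\[
\dot U\leq(b+\nu-1)\,U\big(\omega(U)/U\big)^{1/\nu}\quad\mbox{a.e.\ on }\{U>0\}.
\]
If $U(\tau)>0$, the substitution $r=U(t)$ bounds the integral of $(r/\omega(r))^{1/\nu}/r$ over $(0,U(\tau))$ by $(b+\nu-1)\tau$. This contradicts $I_\nu(\omega)=\infty$.
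\end{proof}

The second lemma shows that a channel of relative degree one needs only a one-sided bound.

\begin{lemma}\label{onesided}
Let $b,c\in\R^n$ with $h:=\langle c,b\rangle\neq0$, and let $\omega$ be a concave modulus with $I_1(\omega)=\infty$. Let $e:[0,\tau]\to\R^n$ be absolutely continuous with $e(0)=0$, and put $d:=\langle c,e\rangle$. If, for a scalar function $u$,
\[
\|\dot e-bu\|\leq K\|e\|\quad\mbox{and}\quad hud\leq K|d|\,\omega(|d|)\quad\mbox{a.e.},
\]
then $e=0$.
\end{lemma}

\begin{proof}
Put $\tilde e:=e-(d/h)b$ and $V:=(d^2+\|\tilde e\|^2)^{1/2}$, so that $\|e\|\leq KV$. Then $|\dot d-hu|\leq KV$ and $\|\dot{\tilde e}\|\leq KV$, whence $V\dot V\leq KV\omega(V)+KV^2$. As $V$ is bounded, $V\leq K\omega(V)$. Thus $\dot V\leq K\omega(V)$ a.e., and Lemma \ref{osg} applies with $\nu=1$.
\end{proof}

The third lemma finds a single pair of directions which detects the roughness of a map at all scales. Unit spheres carry their surface measure (counting measure if $p=1$).

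\begin{lemma}\label{dir}
Let $G:\R^p\to\R^p$ be continuous with compact support, and put
\[
\varphi(z):=\max_{w}\|G(w+z)-G(w)\|,\qquad
\varphi_c(z):=\max_{w}|\langle c,G(w+z)-G(w)\rangle|.
\]
Let $\omega$ be a gauge with $I_2(\omega)<\infty$ and $\max_{\|z\|\leq r}\varphi(z)\geq\omega(r)$ for all $r\in(0,1]$. Then, for almost every pair $(a,c)$ of unit vectors,
\begin{equation}\label{direq}
\int_0^1\frac{\rd\delta}{\sqrt{\delta\,\varphi_c(\delta a)}}<\infty.
\end{equation}
\end{lemma}

\begin{proof}
The function $\varphi$ is continuous, even and subadditive, and $\varphi(0)=0$. Fix $r\in(0,1]$ and $\lambda>0$, and let $E:=\{z:\|z\|\leq r,\ \varphi(z)\leq\lambda\}$. Put $N:=\lfloor\omega(r)/(3\lambda)\rfloor$. By the intermediate value theorem, there are points $z_0,\dots,z_N$ of norm at most $r$ with $\varphi(z_j)=3j\lambda$. If $z_i+E$ meets $z_j+E$, then $3\lambda|i-j|\leq\varphi(z_i-z_j)\leq2\lambda$, and so $i=j$. These $N+1$ disjoint sets lie in the ball of radius $2r$. Hence
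\[
{\rm vol}(E)\leq Kr^p\min\{1,\lambda/\omega(r)\}.
\]
Integrating this bound on the distribution function of $\varphi^{-1/2}$ yields
\[
\int_{\|z\|\leq r}\varphi(z)^{-1/2}\,\rd z\leq Kr^p\omega(r)^{-1/2}.
\]
We pass to polar coordinates and sum over dyadic annuli to obtain
\[
\int_{\|a\|=1}\int_0^1\frac{\rd\delta\,\rd a}{\sqrt{\delta\varphi(\delta a)}}
=\int_{\|z\|\leq1}\frac{\|z\|^{1/2-p}}{\sqrt{\varphi(z)}}\,\rd z
\leq K\sum_{k\geq0}\Big(\frac{r_k}{\omega(r_k)}\Big)^{1/2}\leq KI_2(\omega).
\]
For each $z$ there is a unit vector $c_z$ with $\varphi_c(z)\geq|\langle c,c_z\rangle|\varphi(z)$ for all $c$. The integral of $|\langle c,c_z\rangle|^{-1/2}$ over $\|c\|=1$ is finite and independent of $z$. By Tonelli's theorem, the left-hand side of \eqref{direq} is therefore integrable with respect to $(a,c)$.
\end{proof}

\section{Lur'e systems with feedthrough: uniqueness concepts}\label{s3}

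The following assumption is in force from now on.
\begin{itemize}
\item[{\bf(H)}] $f:\R^p\to\R^m$ is locally Lipschitz, $D\in\R^{p\times m}$, and $F:=I-Df$ satisfies $\|F(\xi)\|\to\infty$ as $\|\xi\|\to\infty$.
\end{itemize}
We adopt the solution concept of \cite{GL}. A \emph{pre-trajectory} on $[0,\tau)$ is a triple $(v,x,y)$ which satisfies \eqref{lure} a.e., where $v\in L^\infty_{\rm loc}(\R_+)$, $x$ is locally absolutely continuous, and $y$ and $f\circ y$ are locally integrable. Since $F(y)=Cx+D_{\rm e}v$, assumption (H) makes $y$ locally essentially bounded. The system has the \emph{uniqueness property} if any two pre-trajectories with the same input and initial state agree on their common interval, outputs being compared a.e. By time invariance, the initial time $0$ is no restriction. The pair $(D,f)$ has the \emph{absolute uniqueness property} if \eqref{lure} has the uniqueness property for all linear parts of all dimensions.

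Absolute uniqueness requires $F$ to be injective: if $F(\xi)=F(\zeta)$, take $C=0$, $D_{\rm e}=I$ and $v\equiv F(\xi)$. An injective $F$ satisfying (H) is a homeomorphism of $\R^p$, and then pre-trajectories exist for all inputs and initial states \cite[Theorems 2.3 and 4.1]{GL}.

We measure the failure of \eqref{lowlip} by the gauges
\[
\omega_R(r):=\max\{\|\xi-\zeta\|:\ \|\xi\|,\|\zeta\|\leq R,\ \|F(\xi)-F(\zeta)\|\leq r\},\qquad R>0.
\]
If $F$ is injective, then $\omega_R$ is the modulus of continuity of $F^{-1}$ on the image of a ball. Otherwise $\omega_R(0)>0$ for large $R$, and all the integrals $I_\nu(\omega_R)$ are then finite. As $F$ is locally Lipschitz, $r/\omega_R(r)$ is bounded on $(0,1]$. Condition \eqref{lowlip} states that $\omega_R(r)/r$ is bounded as well.

For comparison, we record what Osgood's criterion gives.

\begin{proposition}\label{suff}
If $I_1(\omega_R)=\infty$ for all $R>0$, then $(D,f)$ has the absolute uniqueness property.
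\end{proposition}

\begin{proof}
Take two pre-trajectories $(v,x_i,y_i)$ with the same initial state, and a compact interval $[0,\tau]$ on which both are defined. Let $R$ bound their outputs there, and put $z:=\|C(x_2-x_1)\|$. Then $\|y_2-y_1\|\leq\omega_R(z)$ a.e. Variation of parameters gives $z(t)\leq K\int_0^t\omega_R(z(s))\rd s$. By Lemma \ref{osg}, $z=0$. Hence $y_1=y_2$ and $x_1=x_2$.
\end{proof}

In all the systems that we analyse below, $B=B_0D$ for some matrix $B_0$. In this situation put $\tilde A:=A-B_0C$. A \emph{branching} on $[0,\tau]$ is a triple $(e,y_1,y_2)$, with $e$ absolutely continuous and $y_1\neq y_2$ in $L^\infty([0,\tau],\R^p)$, such that
\begin{equation}\label{branch}
\dot e=\tilde Ae+B_0(y_2-y_1),\qquad Ce=F(y_2)-F(y_1)\quad\mbox{a.e.},\qquad e(0)=0.
\end{equation}

\begin{lemma}\label{red}
Assume that $B=B_0D$.
\begin{itemize}
\item[\bf(1)] If there is no branching, then \eqref{lure} has the uniqueness property.
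\item[\bf(2)] If $D_{\rm e}$ is surjective and $(e,y_1,y_2)$ is a branching, then, for every $x^0$, some bounded input generates two pre-trajectories from $x^0$ which have outputs $y_1$ and $y_2$ and whose states differ by $e$.
\end{itemize}
\end{lemma}

\begin{proof}
If $Ce=F(y_2)-F(y_1)$, then
\begin{equation}\label{loop}
Ae+B\big(f(y_2)-f(y_1)\big)=\tilde Ae+B_0(y_2-y_1).
\end{equation}
(1) Consider two pre-trajectories with the same input and initial state. If their outputs agree, so do their states. If not, \eqref{loop} shows that $(x_2-x_1,y_1,y_2)$ is a branching on some compact interval.

(2) Let $D_{\rm e}^+$ be a right inverse of $D_{\rm e}$, and solve the linear equation
\[
\dot x_1=Ax_1+Bf(y_1)+B_{\rm e}D_{\rm e}^+\big(F(y_1)-Cx_1\big),\qquad x_1(0)=x^0.
\]
Put $v:=D_{\rm e}^+(F(y_1)-Cx_1)$ on $[0,\tau]$ and $v:=0$ afterwards. Then $(v,x_1,y_1)$ is a pre-trajectory on $[0,\tau)$, and by \eqref{loop} so is $(v,x_1+e,y_2)$.
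\end{proof}

\section{Lur'e systems with feedthrough: the limit of absolute uniqueness}\label{s4}

\subsection{A necessary condition}

\begin{theorem}\label{nec}
Assume that {\rm(H)} holds, $F$ is injective, and $I_2(\omega_R)<\infty$ for some $R>0$. For almost every pair $(a,c)$ of unit vectors in $\R^p$, there exists $\alpha\in\R$ such that the system
\begin{equation}\label{test}
\ddot x=\alpha x+\langle c,Df(y)\rangle,\qquad y=ax+Df(y)+v,\qquad x(t)\in\R,
\end{equation}
has the following property: from every initial state $(x(0),\dot x(0))$, some bounded input generates two pre-trajectories with different states.

Consequently, a pair $(D,f)$ satisfying {\rm(H)} can have the absolute uniqueness property only if $I_2(\omega_R)=\infty$ for all $R>0$.
\end{theorem}

Before giving the proof, we use the theorem to answer question (b).

\begin{corollary}\label{smooth}
Assume that {\rm(H)} holds and that $f$ is semi-algebraic or has a locally H\"older continuous derivative. Then $(D,f)$ has the absolute uniqueness property if, and only if, the lower Lipschitz condition \eqref{lowlip} holds.
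\end{corollary}

\begin{proof}
Sufficiency follows from Proposition \ref{suff}. Suppose that \eqref{lowlip} fails. By Theorem \ref{nec}, it is enough to find $R$, $b>0$ and $q<1$ such that $\omega_R(r)\geq br^q$ for small $r$.

If $f$ is semi-algebraic, then so is $\omega_R$, and hence $\omega_R(r)\sim br^q$ as $r\downarrow0$ for some $b>0$ and $q\geq0$. For some $R$ the quotient $\omega_R(r)/r$ is unbounded, and then $q<1$.

In the second case, the derivative of $F$ is singular at some point $\xi$, since otherwise $F$ would have a locally Lipschitz inverse by \cite[Theorem 2.3]{GL}. For a unit vector $\zeta$ in its kernel, $\|F(\xi+s\zeta)-F(\xi)\|\leq Ks^{1+\gamma}$ for small $s>0$, where $\gamma>0$ is a H\"older exponent. We may take $q=1/(1+\gamma)$ and $R>\|\xi\|$.
\end{proof}

The dynamical part of the proof of Theorem \ref{nec} is the next lemma. It describes a particle which may be pushed away from the origin with force at most $\psi_+$, or pulled towards it with force at most $\psi_-$. Only the sum of the two forces matters.

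\begin{lemma}\label{escape}
Let $k_0\in\N$ and let $\psi_\pm:[0,r_{k_0}]\to\R_+$ be continuous with $\psi_\pm(0)=0$. For $0\leq\delta\leq r_{k_0}$ put $T(\delta):=[-\psi_-(\delta),\psi_+(\delta)]$ and $T(-\delta):=-T(\delta)$. Assume that
\[
m_k:=\int_{r_{k+1}}^{r_k}(\psi_++\psi_-)>0\quad\forall\,k\geq k_0
\qquad\mbox{and}\qquad\sum_{k\geq k_0}\frac{r_k}{\sqrt{m_k}}<\infty.
\]
Then there exist $\tau>0$ and a non-zero $\delta\in W^{2,\infty}([0,\tau],\R)$ with $|\delta|\leq r_{k_0}$, $\delta(0)=\dot\delta(0)=0$ and $\ddot\delta\in T(\delta)$ a.e.
\end{lemma}

\begin{proof}
Put $E_k:=\frac14\min_{k_0\leq j\leq k}m_j$. This sequence is non-increasing and tends to $0$, and
\begin{equation}\label{times}
\sum_{k\geq k_0}\frac{r_k}{\sqrt{E_k}}\leq2\sum_{j\geq k_0}\frac1{\sqrt{m_j}}\sum_{k\geq j}r_k=4\sum_{j\geq k_0}\frac{r_j}{\sqrt{m_j}}<\infty.
\end{equation}
Let $P_k:=(r_k,\sqrt{2E_k})$, regarded as a value of $(\delta,\dot\delta)$. Fix $k\geq k_0$ and write $l:=r_{k+1}$. We claim that some solution of the inclusion goes from $P_{k+1}$ to $P_k$ or to $-P_k$ in time at most $7l/\sqrt{E_{k+1}}$, with $|\delta|\leq r_k$ and $\dot\delta^2\leq2E_k$ throughout. Put $M_\pm:=\int_l^{2l}\psi_\pm$. At least one of these numbers is at least $2E_k$.

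\emph{Case 1: $M_+\geq2E_k$.} With $\theta:=(E_k-E_{k+1})/M_+\in[0,1]$, move from $l$ to $2l$ according to
\[
\tfrac12\dot\delta^2=E_{k+1}+\theta\int_l^\delta\psi_+.
\]
Then $\ddot\delta=\theta\psi_+(\delta)\in T(\delta)$, and $P_k$ is reached in time at most $l/\sqrt{2E_{k+1}}$.

\emph{Case 2: $M_-\geq2E_k$.} We brake gently and then accelerate back harder. Put $N(s):=\int_l^s\psi_-$, and let $\rho$ maximise $N(s)-M_-s/(2l)$ over $[l,2l]$. Comparison with $s=2l$ gives $N(\rho)\geq M_-/2\geq E_k$, so that $\rho>l$. Comparison with $s\in[l,\rho]$, together with $N(\rho)\leq M_-$, gives
\begin{equation}\label{turn}
1-\frac{N(s)}{N(\rho)}\geq\frac{\rho-s}{2l}\quad\forall\,s\in[l,\rho].
\end{equation}
For $0<E\leq E_k$, consider motion between $l$ and $\rho$, in either direction, according to
\[
\tfrac12\dot\delta^2=E\big(1-N(\delta)/N(\rho)\big).
\]
It satisfies $\ddot\delta=-(E/N(\rho))\psi_-(\delta)\in T(\delta)$ and has zero velocity at $\rho$. By \eqref{turn}, it takes time at most $2l/\sqrt E$. Move out with $E=E_{k+1}$ and back with $E=E_k$, arriving at $(l,-\sqrt{2E_k})$. Then continue with $\ddot\delta=0$ for time $3l/\sqrt{2E_k}$. The final state is $-P_k$, and the claim is proved.

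The inclusion is invariant under $\delta\mapsto-\delta$. We may therefore choose signs $\sigma_k$, successively for $k=k_0,k_0+1,\dots$, such that $\sigma_{k+1}P_{k+1}$ is joined to $\sigma_kP_k$. By \eqref{times}, these pieces fit into a bounded interval $(0,\tau]$, accumulating at $0$. The resulting function has bounded second derivative, and $(\delta,\dot\delta)\to0$ as $t\downarrow0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{nec}]
Put $g:=F^{-1}$, and choose $R'>0$ such that $\|F(\xi)\|\leq R'$ whenever $\|\xi\|\leq R$. Let $\chi:\R^p\to[0,1]$ be Lipschitz, equal to $1$ for $\|z\|\leq R'$ and to $0$ for $\|z\|\geq R'+1$. Lemma \ref{dir} applies to $G:=\chi g$ and $\omega:=\omega_R$. Fix a pair $(a,c)$ for which \eqref{direq} holds, and define
\[
S(\delta):=\big\{\langle c,g(w+\delta a/2)-g(w-\delta a/2)\rangle:\ \|w\|\leq R'+2\big\}.
\]
This is a compact interval whose endpoints depend continuously on $\delta$, and $S(-\delta)=-S(\delta)$.

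\emph{Step 1: there is a $\kappa\in\R$ with $\kappa\delta\in S(\delta)$ for all small $|\delta|$.} Put $\gamma(s):=\langle c,g(sa)\rangle$ and $\kappa:=(\gamma(1)-\gamma(-1))/2$. The function $\gamma(s)-\kappa s$ takes the same value at $\pm1$, so it attains its maximum or its minimum over $[-1,1]$ at an interior point $s_0$. Let $0<\delta<1-|s_0|$. The values of $\gamma(s+\delta)-\gamma(s)-\kappa\delta$ at $s=s_0-\delta$ and $s=s_0$ have a non-positive product. This function therefore has a zero $s\in[s_0-\delta,s_0]$, and $w=(s+\delta/2)a$ shows that $\kappa\delta\in S(\delta)$.

\emph{Step 2: verification of the hypotheses of Lemma \ref{escape}.} For small $\delta\geq0$, write $S(\delta)-\kappa\delta=[-\psi_-(\delta),\psi_+(\delta)]$. By Step 1, $\psi_\pm\geq0$. Since $\chi$ is Lipschitz and $g$ is locally bounded,
\[
\varphi_c(\delta a)\leq\max_{s\in S(\delta)}|s|+K\delta\leq\psi_+(\delta)+\psi_-(\delta)+K\delta.
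\]
Put $\tilde m_k:=\int_{r_{k+1}}^{r_k}\varphi_c(\delta a)\rd\delta$. Jensen's inequality gives
\[
\int_{r_{k+1}}^{r_k}\frac{\rd\delta}{\sqrt{\delta\varphi_c(\delta a)}}\geq2^{-3/2}\frac{r_k}{\sqrt{\tilde m_k}},
\]
and so $\sum_kr_k/\sqrt{\tilde m_k}<\infty$ by \eqref{direq}. In particular, $\tilde m_k/r_k^2\to\infty$. Hence $m_k\geq\tilde m_k-Kr_k^2\geq\tilde m_k/2$ for large $k$, and Lemma \ref{escape} applies with $k_0$ large. It provides a non-zero $\delta$ with $\delta(0)=\dot\delta(0)=0$ and $\ddot\delta+\kappa\delta\in S(\delta)$ a.e.

\emph{Step 3: construction of a branching.} By Filippov's theorem, there is a bounded measurable $w$ such that $y_1:=g(w-\delta a/2)$ and $y_2:=g(w+\delta a/2)$ satisfy
\[
\ddot\delta=-\kappa\delta+\langle c,y_2-y_1\rangle,\qquad F(y_2)-F(y_1)=a\delta.
\]
Take $\alpha:=\langle c,a\rangle-\kappa$. System \eqref{test} has the form \eqref{lure} with $B=B_0D$, $B_{\rm e}=0$, $D_{\rm e}=I$ and
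\[
B_0=\begin{pmatrix}0\\c^\top\end{pmatrix},\qquad C=(a,0),\qquad\tilde A=\begin{pmatrix}0&1\\-\kappa&0\end{pmatrix}.
\]
Thus $((\delta,\dot\delta)^\top,y_1,y_2)$ is a branching, and Lemma \ref{red} gives the first assertion. The second follows because absolute uniqueness requires injectivity of $F$.
\end{proof}

\subsection{The necessary condition cannot be improved}

\begin{theorem}\label{ex}
Let $\omega$ be a concave modulus, $p=m=2$ and $D=I$. There exists a globally Lipschitz $f:\R^2\to\R^2$ with compact support for which the following statements hold.
\begin{itemize}
\item[\bf(1)] $F$ is a homeomorphism, and $\omega\leq\omega_R\leq K\omega$ on $[0,1]$ for all $R\geq7$.
\item[\bf(2)] System \eqref{lure} has the uniqueness property whenever $(CB)_{11}\neq0$ or the state is scalar.
\item[\bf(3)] If $I_2(\omega)=\infty$, then $(D,f)$ has the absolute uniqueness property.
\end{itemize}
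\end{theorem}

Statement (2) holds however rough $\omega$ is. It shows that the order two in Theorem \ref{nec} is minimal. It also shows that no condition on the modulus is necessary if uniqueness is required only for generic linear parts.

We say that a pair $(D,f)$ satisfying (H) has \emph{inverse modulus $\omega$} if, for every large $R$, the quotient $\omega_R/\omega$ is bounded and bounded away from $0$ on $(0,1]$. The next corollary answers question (a).

\begin{corollary}\label{tri}
Let $\omega$ be a concave modulus, and consider the pairs $(D,f)$ with inverse modulus $\omega$.
\begin{itemize}
\item[\bf(1)] If $I_1(\omega)=\infty$, then all of them have the absolute uniqueness property.
\item[\bf(2)] If $I_1(\omega)<\infty$ and $I_2(\omega)=\infty$, then some have it and some do not, already for $p=m=2$ and $D=I$.
\item[\bf(3)] If $I_2(\omega)<\infty$, then none of them has it.
\end{itemize}
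\end{corollary}

\begin{proof}
In view of Proposition \ref{suff} and Theorems \ref{nec} and \ref{ex}, we need only the negative example in (2). Let $g(z):=(z_1+{\rm sign}(z_1)\omega(|z_1|),z_2)^\top$ and $f:=I-g^{-1}$. Then $f$ is Lipschitz and $(I,f)$ has inverse modulus $\omega$. As $I_1(\omega)<\infty$, the equation $\dot e=e+\omega(e)$ has a solution with $e(0)=0$ which is positive for $t>0$. With $y_1:=0$ and $y_2:=g(e,0)$, this is a branching for $\tilde A=0$, $B_0=(1,0)$ and $C=(1,0)^\top$. Now apply Lemma \ref{red} with $D_{\rm e}=I$.
\end{proof}

\begin{example}
The function $\omega(r)=\frac14r(2-\log r)^2$, $0<r\leq1$, extends to a concave modulus with $I_1(\omega)<\infty$ and $I_2(\omega)=\infty$. The corresponding nonlinearity from Theorem \ref{ex} violates both \eqref{lowlip} and Osgood's condition, yet no linear part and no input can produce two solutions from the same initial state. By Theorem \ref{nec}, this is impossible with any exponent larger than $2$. \hfill$\Diamond$
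\end{example}

\begin{proof}[Proof of Theorem \ref{ex}]
\emph{Step 1: splitting the modulus.} We use the standard device of alternating between long ranges of scales to write
\begin{equation}\label{split}
\omega=\max\{\omega_+,\omega_-\},\qquad\omega_\pm\mbox{ concave moduli},\qquad I_1(\omega_\pm)=\infty.
\end{equation}
Put $s_0:=1$. Given $s_j$, choose $s_{j+1}\in(0,s_j/2)$ such that the affine function $l_j$ which agrees with $\omega$ at $s_{j+1}$ and $s_j$ satisfies $\int_{s_{j+1}}^{s_j}\rd r/l_j(r)\geq1$. This is possible by Fatou's lemma, because $l_j(r)\to\omega(s_j)r/s_j$ as $s_{j+1}\downarrow0$. Obtain $\omega_+$ from $\omega$ by substituting $l_j$ on $[s_{j+1},s_j]$ for every even $j$, and $\omega_-$ by doing so for every odd $j$. Replacing arcs by chords preserves concavity and monotonicity, and \eqref{split} follows.

\emph{Step 2: the nonlinearity.} Put $\hat\rho_\pm(s):={\rm sign}(s)\,\omega_\pm(|s|)$. Let $\rho_\pm$ be the odd function which equals $\hat\rho_\pm$ on $[0,1]$, $(3-s)/2$ on $[1,3]$ and $0$ on $[3,\infty)$. Then $\rho_\pm-\hat\rho_\pm$ is Lipschitz, $|\rho_\pm|\leq1$, and all difference quotients of $\rho_\pm$ are at least $-1/2$. With $\bi:=(1,0)^\top$ and $\chi(s):=\max\{0,1-|s|\}$, define
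\[
\Theta(z):=z+\chi(z_2)\big(\rho_+(z_1-5)+\rho_-(z_1+5)\big)\bi.
\]
This map is the identity outside the rectangles $Q_\pm:=\pm5\bi+[-3,3]\times[-1,1]$. It maps each horizontal line increasingly onto itself, with difference quotients at least $1/2$. It is thus a homeomorphism which preserves $Q_+$ and $Q_-$. Its inverse is Lipschitz, because $\Theta_2(z)=z_2$ and
\[
\tfrac12|z_1-z_1'|\leq|\Theta_1(z)-\Theta_1(z')|+|z_2-z_2'|.
\]

Let $W$ rotate the circle of radius $s$ about $-5\bi$ through an angle which depends smoothly on $s$, and which equals $\pi$ for $s\leq4$ and $0$ for $s\geq5$. Then $W$ and $W^{-1}$ are Lipschitz. Moreover, $W$ is the identity on $Q_+$, and $W(z)=-10\bi-z$ on $Q_-$. Consequently,
\begin{equation}\label{gform}
g(z):=W(\Theta(z))=W(z)+\chi(z_2)\big(\rho_+(z_1-5)-\rho_-(z_1+5)\big)\bi.
\end{equation}
The half-turn has reversed the sign of the second rough term. The homeomorphism $F:=g^{-1}$ is Lipschitz and is the identity outside a compact set. Hence $f:=I-F$ is Lipschitz with compact support, and (H) holds.

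\emph{Step 3: increments of $g$.} Let $z,z'\in\R^2$ and $d:=z_1-z_1'$. Put
\[
u_\pm:=\chi(z_2)\big(\hat\rho_\pm(z_1\mp5)-\hat\rho_\pm(z_1'\mp5)\big),\qquad u:=u_+-u_-.
\]
Then $u_\pm d\geq0$ and, by subadditivity, $|u_\pm|\leq2\omega_\pm(|d|)$. Together with \eqref{gform}, this gives
\begin{equation}\label{incr}
\|g(z)-g(z')-u\bi\|\leq K\|z-z'\|,\qquad|u|\leq2\omega(|d|),\qquad\pm ud\leq2|d|\,\omega_\pm(|d|).
\end{equation}
The upper bound in statement (1) follows. For $r\in[0,1]$, the points $g(\pm5\bi+r\bi)$ and $g(\pm5\bi)$ have norm at most $7$ and are at distance $r+\omega_\pm(r)$ from each other. By \eqref{split}, this gives the lower bound.

\emph{Step 4: uniqueness.} Take any linear part. As $D=I$, Lemma \ref{red} applies with $B_0=B$. Let $(e,y_1,y_2)$ satisfy \eqref{branch}. It suffices to prove that $e=0$, for then $y_1=y_2$ by injectivity of $F$. Put
\[
b:=B\bi,\qquad c:=C^\top\bi,\qquad h:=\langle c,b\rangle=(CB)_{11}.
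\]
Apply \eqref{incr} with $z=F(y_2)$ and $z'=F(y_1)$. Then $z-z'=Ce$, $d=\langle c,e\rangle$ and
\begin{equation}\label{err}
\|\dot e-bu\|\leq K\|e\|\quad\mbox{a.e.}
\end{equation}

If $h\neq0$, then $hud\leq2|h||d|\,\omega_\sigma(|d|)$, where $\sigma$ is the sign of $h$. By \eqref{split} and Lemma \ref{onesided}, $e=0$. If the state is scalar and $h=0$, then $b=0$ or $c=0$. In either case $bu=0$, and $e=0$ by Gronwall's lemma. This proves (2).

Finally, let $h=0$ and $I_2(\omega)=\infty$. By \eqref{incr}, \eqref{err} and Gronwall's lemma, $\|e(t)\|\leq K\int_0^t\omega(|d(s)|)\rd s$. Since $h=0$, \eqref{err} also gives $|\dot d|\leq K\|e\|$. Hence
\[
|d(t)|\leq K\int_0^t(t-s)\,\omega(|d(s)|)\,\rd s.
\]
Lemma \ref{osg} with $\nu=2$ yields $d=0$, and so $e=0$. This proves (3).
\end{proof}

\section{A necessary and sufficient condition for single-loop systems}\label{s5}

Now let $p=m=1$, $D\neq0$ and $D_{\rm e}\neq0$, and put $B_0:=B/D$. If $CA^jB=0$ for all $j\geq0$, then $Cx$ does not depend on $y$, and uniqueness is equivalent to injectivity of $F$. Otherwise, let $\nu$ be the \emph{relative degree}, the least positive integer with $CA^{\nu-1}B\neq0$, and put
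\[
h:=CA^{\nu-1}B/D.
\]
By induction, $C\tilde A^j=CA^j$ for $j\leq\nu-1$. Thus $(\tilde A,B_0,C)$ also has relative degree $\nu$, and
\begin{equation}\label{kernel}
H(t):=C\exp(t\tilde A)B_0=\frac{ht^{\nu-1}}{(\nu-1)!}+O(t^\nu)\quad\mbox{as }t\downarrow0.
\end{equation}

\begin{theorem}\label{siso}
Assume that {\rm(H)} holds, $p=m=1$, $D\neq0$, $D_{\rm e}\neq0$, and the relative degree $\nu$ is finite. System \eqref{lure} has the uniqueness property if, and only if, at least one of the following conditions holds:
\begin{itemize}
\item[\rm(i)] $\nu=1$ and $hF$ is non-increasing;
\item[\rm(ii)] $I_\nu(\omega_R)=\infty$ for all $R>0$.
\end{itemize}
\end{theorem}

The theorem shows that two outputs are needed for the phenomenon in Theorem \ref{ex}.

\begin{corollary}
If {\rm(H)} holds and $p=1$, then $(D,f)$ has the absolute uniqueness property if, and only if, $I_1(\omega_R)=\infty$ for all $R>0$.
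\end{corollary}

\begin{proof}
Sufficiency is Proposition \ref{suff}. For necessity, consider $\dot x=\pm Df(y)$, $y=x+Df(y)+v$. These are single-loop systems with nonlinearity $Df$, feedthrough $1$, $\nu=1$ and $h=\pm1$. As $F$ is not constant, (i) fails for at least one sign, and so (ii) must hold.
\end{proof}

\begin{example}
Let $p=m=1$, $D=1$, $D_{\rm e}\neq0$ and $\nu<\infty$.

{\bf(a)} If $f$ is the standard saturation, then $F$ is a deadzone. The uniqueness property holds exactly when $CB<0$. In particular, it fails for a double integrator with either sign of the feedback.

{\bf(b)} Let $\beta>0$, and let $F$ be continuously differentiable and radially unbounded, with $F'>0$ away from $0$ and $F(\xi)=\xi/\log^\beta(1/|\xi|)$ near $0$. Then $\omega_R(r)$ is comparable to $r\log^\beta(1/r)$ for small $r$. The uniqueness property holds exactly when $CB<0$ or $\beta\leq\nu$. \hfill$\Diamond$
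\end{example}

\begin{proof}[Proof of Theorem \ref{siso}]
By Lemma \ref{red}, uniqueness is equivalent to the absence of branchings.

\emph{Sufficiency.} Let $(e,y_1,y_2)$ satisfy \eqref{branch}, and put $u:=y_2-y_1$ and $d:=Ce$. Under (i), $hud\leq0$. Lemma \ref{onesided}, with $\omega(r)=\min\{r,1\}$, gives $e=0$, and hence $u=0$ because $B_0\neq0$. Under (ii), let $R$ bound $|y_1|$ and $|y_2|$. Then $|u|\leq\omega_R(|d|)$ and $d(t)=\int_0^tH(t-s)u(s)\rd s$. By \eqref{kernel} and Lemma \ref{osg}, $d=0$, and again $u=0$.

\emph{Necessity.} Assume that (i) and (ii) both fail. Two changes of sign in \eqref{branch} preserve the existence of branchings, the gauges $\omega_R$ and condition (i). The first replaces $(F,B_0)$ by $(F(-\,\cdot\,),-B_0)$ and reverses the sign of $h$. The second replaces $F$ by $-F(-\,\cdot\,)$ and preserves $h$.

\emph{Case 1: $F$ is not monotone.} Using both changes of sign if necessary, we may assume that $h>0$ and that $F(\xi_2)<\min\{F(\xi_1),F(\xi_3)\}$ for some $\xi_1<\xi_2<\xi_3$. Choose $\zeta\in(\xi_1,\xi_2)$ with $F(\xi_2)<F(\zeta)<F(\xi_3)$, and put $\delta_0:=F(\xi_3)-F(\zeta)$. For $\delta\in[0,\delta_0]$, let $\xi(\delta)$ be the least point of $[\xi_2,\xi_3]$ at which $F$ equals $F(\zeta)+\delta$. The function $\xi(\cdot)$ is non-decreasing and left-continuous.

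By \eqref{kernel}, we can choose $\tau>0$ such that $H\geq0$ on $[0,\tau]$ and $(\xi_3-\zeta)\int_0^\tau H\leq\delta_0$. The iterates
\[
d_0:=0,\qquad d_{j+1}(t):=\int_0^tH(t-s)\big(\xi(d_j(s))-\zeta\big)\rd s
\]
take values in $[0,\delta_0]$ and increase with $j$. By left-continuity, their limit $d$ is a fixed point of the iteration. Put $y_1:=\zeta$ and $y_2:=\xi(d)$, and let $e$ solve the differential equation in \eqref{branch} with $e(0)=0$. Then $Ce=d=F(y_2)-F(y_1)$ and $y_2>y_1$, so we have a branching.

\emph{Case 2: $F$ is monotone.} We may assume that $F$ is non-decreasing. It is surjective by (H). Since (i) fails, $\nu\geq2$ or $h>0$. Since (ii) fails, $I_\nu(\omega_R)<\infty$ for some $R$. Put
\[
R':=2+\max_{[-R,R]}|F|,\qquad J:=F^{-1}([-R',R']),\qquad\kappa:={\rm length}(J)/R'.
\]
We claim that, whenever $|\delta|\leq r$, $0<r\leq1$ and $\kappa\leq k\leq\omega_R(r)/(2r)$, there are $\xi,\zeta\in J$ with
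\begin{equation}\label{gain}
F(\xi)-F(\zeta)=\delta,\qquad\xi-\zeta=k\delta.
\end{equation}
By symmetry it is enough to treat $\delta>0$. The set $P:=\{(\xi,\zeta)\in J^2:F(\xi)-F(\zeta)=\delta\}$ is compact. The continuous map $(\xi,\zeta)\mapsto F(\zeta)$ sends it onto $[-R',R'-\delta]$, and the fibres are rectangles. Hence $P$ is connected, and it suffices to find in $P$ one pair with $\xi-\zeta\leq\kappa\delta$ and one with $\xi-\zeta\geq\delta\omega_R(r)/(2r)$.

For the first pair, choose preimages of the levels $-R'+j\delta$, $0\leq j\leq\lfloor2R'/\delta\rfloor$. They form at least $R'/\delta$ consecutive gaps in $J$, one of which has length at most $\kappa\delta$. For the second, let $\zeta_*\leq\xi_*$ attain the maximum defining $\omega_R(r)$, and put $N:=\lceil r/\delta\rceil\leq2r/\delta$. Consider $\zeta_*$ followed by the largest preimages of $F(\zeta_*)+j\delta$, $1\leq j\leq N$. These points lie in $J$, and the last is at least $\xi_*$. One of the $N$ gaps therefore has length at least $\omega_R(r)/N$. This proves the claim.

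Put $L(r):=\sup_{r\leq s\leq1}\omega_R(s)/(3s)$. For each $r$ there is an $s\in[r,1]$ with $L(r)\leq\omega_R(s)/(2s)$. Thus \eqref{gain} is solvable whenever $|\delta|\leq r$ and $\kappa\leq k\leq L(r)$. The function $L$ is non-increasing, and $\int_0^1L(r)^{-1/\nu}\rd r/r\leq3^{1/\nu}I_\nu(\omega_R)<\infty$.

Lemma \ref{ltv} in the Appendix now provides a non-zero solution of $\dot e=\tilde Ae+B_0kCe$, $e(0)=0$, such that \eqref{gain} is solvable with $\delta=Ce(t)$ and $k=k(t)$ for every $t\in(0,\tau]$. By Filippov's theorem, there are measurable $J$-valued $y_1,y_2$ with $F(y_2)-F(y_1)=Ce$ and $y_2-y_1=kCe$. As $e\neq0$, we have $y_1\neq y_2$, and $(e,y_1,y_2)$ is a branching.
\end{proof}

\appendix
\section{Appendix}

The following lemma was used in the proof of Theorem \ref{siso}. Its proof combines the usual normal form \cite{Is}, parametric resonance and the robustness of exponential dichotomies \cite{Co}.

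\begin{lemma}\label{ltv}
Let $(\tilde A,B_0,C)$ be a single-input single-output system of order $n$ and relative degree $\nu$, and put $h:=C\tilde A^{\nu-1}B_0$. Assume that $\nu\geq2$ or $h>0$. Let $\kappa>0$, and let $L:(0,1]\to(0,\infty)$ be non-increasing with $\int_0^1L(r)^{-1/\nu}\rd r/r<\infty$. Then there exist $\tau>0$, a non-zero Lipschitz function $e:[0,\tau]\to\R^n$, and measurable functions $k:(0,\tau]\to\R$ and $r:(0,\tau]\to(0,1]$ such that $e(0)=0$, $\dot e=\tilde Ae+B_0kCe$ a.e., and
\[
|Ce(t)|\leq r(t),\qquad\kappa\leq k(t)\leq L(r(t))\quad\forall\,t\in(0,\tau].
\]
\end{lemma}

\begin{proof}
\emph{Step 1: an unstable periodic equation.} There is a periodic, piecewise constant $\theta:\R\to[1/4,1]$ such that $w^{(\nu)}=h\theta(s)w$ has a Floquet exponent with positive real part. If $h>0$ or $\nu\geq3$, take $\theta\equiv1$, since $h$ then has a $\nu$-th root in the open right half-plane. If $\nu=2$ and $h<0$, alternate between $\theta=1$ for time $\pi/(2\sqrt{|h|})$ and $\theta=1/4$ for time $\pi/\sqrt{|h|}$. Each phase is a quarter of an oscillation, and the monodromy matrix is ${\rm diag}(-2,-1/2)$.

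Let $M(s)$ be the $n\times n$ block diagonal matrix consisting of the companion matrix of this equation and a zero block. Choose $\mu>0$ smaller than the largest real part of a Floquet exponent of $M$, and different from all these real parts. Then $w'=(M-\mu I)w$ has an exponential dichotomy on $\R$ with non-trivial unstable subspace. It therefore has a non-zero solution $w^0$ which is bounded on $(-\infty,0]$, and a bounded Green operator $\mathcal G$ on $L^\infty(\R,\R^n)$.

Put $\varepsilon_0:=1/(2\|\mathcal G\|)$. Let $s_0\leq0$, and let $E$ be a measurable matrix function with $\|E\|\leq\varepsilon_0$ on $(-\infty,s_0]$ and $E=0$ elsewhere. By the contraction principle, $\tilde w=w^0+\mathcal G(E\tilde w)$ has a bounded solution on $(-\infty,s_0]$, which is non-zero. A suitable multiple $w$ of $\exp(\mu s)\tilde w$ then satisfies
\begin{equation}\label{decay}
w'=(M+E)w,\qquad w\neq0,\qquad\|w(s)\|\leq\exp(\mu s)\quad\forall\,s\leq s_0.
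\end{equation}

\emph{Step 2: a slowly varying time scale.} Put $q(s):=L(\exp(\mu s))^{-1/\nu}$ for $s\leq0$ and $q(s):=q(0)$ for $s>0$. This function is non-decreasing and integrable on $(-\infty,0]$. For $\varepsilon\in(0,\mu/\nu)$, define $\lambda$ by
\[
\frac1{\lambda(s)}:=\varepsilon\int_0^\infty\exp(-\varepsilon\sigma)\,q(s+\sigma)\,\rd\sigma.
\]
Then $1/\lambda\geq q$ and $(1/\lambda)'=\varepsilon(1/\lambda-q)\in[0,\varepsilon/\lambda]$. By Tonelli's theorem, $1/\lambda$ is integrable on $(-\infty,0]$. Consequently, $\lambda(s)\to\infty$ as $s\to-\infty$, and, for $s\leq0$,
\begin{equation}\label{lam}
\lambda(s)^\nu\leq L(\exp(\mu s)),\qquad|\lambda'(s)|\leq\varepsilon\lambda(s),\qquad\lambda(s)\leq\lambda(0)\exp(\varepsilon|s|).
\end{equation}
Introduce the time variable $t(s):=\int_{-\infty}^s1/\lambda$, and put $k:=\lambda(s)^\nu\theta(s)$ and $r:=\exp(\mu s)$.

\emph{Step 3: rescaling.} The rows $C,C\tilde A,\dots,C\tilde A^{\nu-1}$ are linearly independent. Complete them to a basis by the rows of a matrix $N$ with $NB_0=0$. Define new coordinates
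\[
w_j:=\lambda^{1-j}C\tilde A^{j-1}e\quad(1\leq j\leq\nu),\qquad(w_{\nu+1},\dots,w_n)^\top:=\lambda^{1-\nu}Ne.
\]
Where $\lambda\geq1$, we have $\|e\|\leq K\lambda^{\nu-1}\|w\|$. In these coordinates and in the time $s$, the equation $\dot e=\tilde Ae+B_0kCe$ becomes $w'=(M+E)w$, where
\[
\|E\|\leq K\big(|\lambda'|/\lambda+1/\lambda\big)
\]
and $K$ depends only on $(\tilde A,B_0,C)$ and $N$. Indeed, the terms $C\tilde A^\nu e$ and $N\tilde Ae$ enter with the factor $\lambda^{-\nu}$, and the remaining contributions to $E$ come from differentiating the powers of $\lambda$.

Choose first $\varepsilon$ and then $s_0\leq0$ such that $\lambda\geq1$, $\|E\|\leq\varepsilon_0$ and $\lambda^\nu/4\geq\kappa$ on $(-\infty,s_0]$. Let $w$ be as in \eqref{decay}, and let $e$ be the corresponding function of $t\in(0,\tau]$, where $\tau:=t(s_0)$. Then $|Ce|=|w_1|\leq r$ and, by \eqref{lam}, $\kappa\leq k\leq L(r)$. Moreover,
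\[
\|e\|+|kCe|\leq K\lambda^\nu\exp(\mu s)\leq K\exp\big((\mu-\nu\varepsilon)s\big)\to0\quad\mbox{as }s\to-\infty.
\]
Hence $\dot e$ is bounded, and $e$ extends to a Lipschitz function with $e(0)=0$.
\end{proof}

\end{document}
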